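# The Bit Complexity of Strongly Convex, Input-Constrained Distributed Optimal Control in Continuous Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed algorithms for continuous-time optimal control problems (OCPs) exchange entire trajectories. This article determines how many bits are needed instead. It considers state-coupled nonlinear agents with box-constrained inputs on graphs of maximum degree $\Delta\ge3$, with known models and private initial states. The states are assumed bounded and the cost strongly convex in the controls. For smooth data, this holds on short horizons, and it holds on every horizon for linear dynamics with convex costs. For root-mean-square accuracy $\epsilon$, the worst-case number of bits on the busiest link, over networks of all sizes, is $\exp\big((1+o(1))\sqrt{2\ln(\Delta-1)\ln(1/\epsilon)}\big)$. The upper bound is attained by coding sensitivity-based iterations, without additional communication steps. The lower bound applies to all protocols. It holds for linear dynamics and quadratic costs with indefinite state weights, even if only the first control value is required. For polynomial data, the work per agent is also $\epsilon^{-o(1)}$ in real arithmetic with root finding, without any assumption on the switching structure.**

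***Index Terms*—Communication complexity, distributed optimal control, nonlinear systems, quantization.**

## I. Introduction

In cooperative distributed model predictive control (DMPC), the agents solve a coupled OCP at every sampling instant, and communication can account for much of the execution time [2]. Sensitivity-based methods [1]–[5] aim to keep this effort small. Pierer von Esch, Völz, and Graichen [1] combine them with the fixed-point iteration of [6]. They obtain linear convergence on short horizons with one neighbor-to-neighbor exchange per iteration. Each exchange, however, consists of functions of time. Counting exchanges therefore does not tell how much has to be communicated.

For finite-dimensional problems, bit counts have a developed theory. Lower bounds go back to Tsitsiklis and Luo [7], see also [8]. Progressive quantization preserves linear convergence [9] and has been applied to DMPC [10], and learned compression of the messages is studied in [11]. These works treat a fixed number of variables, whereas the number of variables needed for a continuous-time OCP grows with the accuracy.

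Two standard approaches give bounds independent of the network size, and both bounds are polynomial in $1/\epsilon$. The first is to discretize time. With input constraints, the optimal controls have kinks, and the standard Runge–Kutta estimates are of second order [12]. This leads to about $\epsilon^{-1/2}$ grid points. The second is to collect the initial states within a distance of order $\ln(1/\epsilon)$. Such a neighborhood may contain polynomially many agents.

This article shows that, for strongly convex problems with bounded states and known models, the correct scale is

$$E(\epsilon):=\exp\sqrt{2\ln(\Delta-1)\,\ln(1/\epsilon)}. \tag{1}$$

This function grows more slowly than every power of $1/\epsilon$ and faster than every power of $\ln(1/\epsilon)$. The contributions are the following.

1. On short horizons, the algorithm of [1] can be run with $E(\epsilon)^{1+o(1)}$ bits per link, with accuracy $\epsilon$ at every agent (Theorem 2).
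2. Under bounded states and strong convexity, a damped scheme attains the same bound on every horizon, with root-mean-square accuracy (Theorem 3). For polynomial data, it needs $\epsilon^{-o(1)}$ arithmetic and root-finding operations per agent (Theorem 4).
3. No protocol improves the constant in the exponent of (1) in the worst case, on any horizon and however many rounds it uses (Theorems 5 and 6).

The upper bounds use a structural feature of [1]: every transmitted signal is the output of an integrator. A coarse description of the neighbors' trajectories thus predicts the *derivative* of an agent's trajectory, and the remaining error is cheap to encode.

Several ingredients are classical. The scalar quantizer is that of Kolmogorov and Tikhomirov [13]. Gaining accuracy from a smoothing operator on successive levels is the idea of multigrid methods of the second kind [14]. The analysis of the damped scheme borrows from waveform relaxation [15] and dual averaging [16]. The lower bound reduces from set disjointness [17], [18], and its generation of fine scales by composed rectifiers is related to [19]. The new parts are the layered network code, the matching family of OCPs, and the resulting complexity bounds.

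Section II specifies the OCP and the communication model. Sections III and IV prove the upper and lower bounds. Section V discusses an example, and Section VI lists the remaining questions.

Throughout, $|\cdot|$ is the maximum norm, and $y_+:=\max\{y,0\}$. For a trajectory on $[0,T]$, let

$$\|z\|:=\sup_t|z(t)|,\qquad \|z\|_W:=\max\{\|z\|,\;T\operatorname{Lip}(z)\}.$$

For a family of trajectories, $\|\cdot\|$ is the maximum over its members. For one trajectory per agent, $\|z\|_{\rm rms}^2:=\frac1N\sum_i\|z_i\|^2$. We take $\epsilon\le1/10$ and write $b:=\Delta-1\ge2$ and $\ell:=\ln(1/\epsilon)$.

## II. Problem Statement

The agents $i\in\mathcal V=\{1,\dots,N\}$ form an undirected graph with neighborhoods $\mathcal N_i$, and $\bar{\mathcal N}_i:=\mathcal N_i\cup\{i\}$. The OCP is the state-coupled problem of [1]:

$$\min_u\ J(u)=\sum_{i\in\mathcal V}\Big(V_i(x_i(T))+\int_0^T l_i\,\mathrm dt\Big) \tag{2a}$$

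$$\dot x_i=f_i(x_i,u_i,x_{\mathcal N_i}):=f_{ii}(x_i)+B_i(x_i)u_i+\sum_{j\in\mathcal N_i}f_{ij}(x_i,x_j) \tag{2b}$$

$$x_i(0)=x_{i,0},\qquad u_i(t)\in[u_i^-,u_i^+]. \tag{2c}$$

The running cost is

$$l_i=l_{ii}(x_i)+\tfrac12(u_i-u_{i,\rm ref})^\top R_i(u_i-u_{i,\rm ref})+\sum_{j\in\mathcal N_i}l_{ij}(x_i,x_j)$$

with diagonal $R_i\succ0$. Controls carry the inner product $\langle u,v\rangle:=\frac1N\sum_i\int_0^Tu_i^\top R_iv_i\,\mathrm dt$, with norm $\|\cdot\|_R$.

*Assumption 1:* All degrees are at most $\Delta$, all state and input dimensions are at most $n$, and $|x_{i,0}|\le1$. There is a nondecreasing function $L$ with the following property. On the ball of radius $\varrho$, the entries of $f_{ii},B_i,f_{ij},l_{ii},l_{ij},V_i$ and their first derivatives are bounded by $L(\varrho)$ and are $L(\varrho)$-Lipschitz. The entries of $R_i$, $R_i^{-1}$, $u_i^\pm$, and $u_{i,\rm ref}$ are bounded by $L(0)$.

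*Assumption 2:* There are $\rho<\infty$ and $\gamma\in(0,1]$ such that, for every initial state,

- (a) $\|x\|\le\rho$ for all admissible controls, and
- (b) $J/N$ is $\gamma$-strongly convex in $\|\cdot\|_R$ on the admissible controls.

For linear dynamics and convex costs, Assumption 2 holds for every $T$, with $\gamma=1$ and $\rho$ given by Gronwall's inequality. For general nonlinear data, it holds on short horizons by Lemma 1 below. Unless stated otherwise, constants $C$ and $O(\cdot)$ depend only on $\Delta,T,n,L,\rho,\gamma$. They never depend on $N$ or $\epsilon$.

The models and the graph are known in advance, while $x_{i,0}$ is known only to agent $i$, as at a sampling instant of DMPC. A *protocol* consists of finitely many rounds in which neighbors exchange bit strings. Local computation is unrestricted, and shared randomness is allowed. The length of a message must be determined by the round number and the earlier traffic on its link, so that silence carries no information.

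The *load* of a protocol is the worst-case total number of bits on its busiest link. The protocol has *accuracy* $\epsilon$ if, for every initial state, the agents output controls with $\|u-u^*\|_{\rm rms}\le\epsilon$ with probability at least $2/3$. Here, $u^*$ is the optimal control. All protocols constructed below are deterministic.

## III. Sensitivity-Based Solution With Finite Messages

### A. Optimality Conditions

For an admissible control $u$, let $z[u]=(x,\lambda)$ solve (2b) and

$$-\dot\lambda_i=a_i(z_i,u_i,x_{\mathcal N_i})+\sum_{j\in\mathcal N_i}g_{ji}(x_i,z_j),\qquad\lambda_i(T)=\partial V_i(x_i(T)). \tag{3}$$

Here, $a_i:=\partial_{x_i}(l_i+\lambda_i^\top f_i)$, and $g_{ji}:=\partial_{x_i}l_{ji}+(\partial_{x_i}f_{ji})^\top\lambda_j$ are the sensitivities of [1]. Define

$$\hat h_i(z_i):=u_{i,\rm ref}-R_i^{-1}B_i(x_i)^\top\lambda_i,\qquad h_i:=\Pi_i\circ\hat h_i,\qquad P(u):=\hat h(z[u]),$$

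where $\Pi_i$ clips componentwise to $[u_i^-,u_i^+]$. Since $R_i$ is diagonal, $\Pi$ is the metric projection onto the admissible controls. The usual adjoint calculation shows that $J/N$ has the gradient $u-P(u)$. Under Assumption 2, the minimizer $u^*$ exists, is unique, and satisfies $u^*=h(z^*)$ with $z^*:=z[u^*]$.

*Lemma 1:* Under Assumptions 1 and 2(a), there is a constant $\bar\rho$ such that all admissible $u,u'$ satisfy

$$\|z[u]\|\le\bar\rho,\qquad\|z[u]-z[u']\|_{\rm rms}\le C\|u-u'\|_R. \tag{4}$$

Moreover, there is $T_0=T_0(\Delta,n,L)>0$ such that, for $T\le T_0$, Assumption 1 implies Assumption 2 with $\rho=2$ and $\gamma=1/2$. On this range, $\bar\rho$ can be chosen independently of $T$.

The proof is in Appendix A. For the rest of this section, the state and adjoint arguments of $f_i,a_i,g_{ji},\partial V_i,\hat h_i$ are clipped to $[-\bar\rho,\bar\rho]$ before evaluation. This changes no $z[u]$. It makes $\partial V_i$, $\hat h_i$, and all right-hand sides used below globally bounded and Lipschitz, with a common constant $\Lambda\ge1$.

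### B. Layered Coding of Trajectories

The code applies to a general class of iterations. A *sweep scheme* with constant $K\ge1$ is an iteration

$$z_i^k=\Phi_i^k(x_{i,0},Z_i^k),\qquad Z_i^k:=(z_j^l)_{j\in\bar{\mathcal N}_i,\ l<k},\qquad k=0,1,\dots,$$

in which $z_i^k$ has at most $2n$ components and

$$\|\Phi_i^k(\xi,Z)\|\le K,\qquad\|\Phi_i^k(\xi,Z)-\Phi_i^k(\xi',Z')\|_W\le K\max\{|\xi-\xi'|,\|Z-Z'\|\} \tag{5}$$

for all $|\xi|,|\xi'|\le1$ and all continuous histories $Z,Z'$. The stronger norm on the left expresses the gain of one derivative. No contraction is required.

*Lemma 2 (cf. [13]):* Let $w>0$ and an integer $M\ge1$ be given. Every scalar trajectory $e$ with $\|e\|_W\le w$ can be encoded in $4M$ bits. The decoded function is piecewise linear on $M$ intervals and has error at most $2w/M$.

*Proof:* Put $q_\nu:=\lfloor Me(\nu T/M)/w\rfloor$ for $\nu=0,\dots,M$. Then $|q_0|\le M$ and $|q_{\nu+1}-q_\nu|\le1$, so $\lceil\log_2(2M+1)\rceil+2M\le4M$ bits suffice. Interpolate the values $wq_\nu/M$ linearly. Rounding and the variation of $e$ on a grid interval each contribute at most $w/M$. ∎

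For a tolerance $\delta\in(0,1/2]$, set

$$d:=\Big\lceil\sqrt{2\log_b(2K/\delta)}\Big\rceil,\qquad\delta_s:=2Kb^{-s(s+1)/2},\qquad M_s:=\lceil8Kb^s\rceil. \tag{6}$$

Then $\delta_d\le\delta$. Let $\tilde x_{i,0}$ be a rounding of $x_{i,0}$ in the unit box with error at most $\delta_d$. All agents evaluate $\Phi_i^k$ by the same deterministic routine $\tilde\Phi_i^k$, whose error in $\|\cdot\|_W$ is at most $\delta_d$. Exact evaluation is a special case.

Each trajectory $z_i^k$ receives approximations $y_i^{k,s}$ on the layers $s=0,\dots,d$, starting with $y_i^{k,0}:=0$. Write $Y_i^{k,s}:=(y_j^{l,s})_{j\in\bar{\mathcal N}_i,\,l<k}$. Coarse layers have short descriptions and travel far, while the finest layer goes only to the neighbors.

**Algorithm 1: Coded Sweep Scheme, Iteration $k$ at Agent $i$.**

1. Compute $z_i^k:=\tilde\Phi_i^k(x_{i,0},Y_i^{k,d})$.
2. For $s=1,\dots,d$, compute the prediction $p_i^{k,s}:=\tilde\Phi_i^k(\tilde x_{i,0},Y_i^{k,s-1})$. Encode each component of $z_i^k-p_i^{k,s}$ by Lemma 2 with $w=4K\delta_{s-1}$ and $M=M_s$. Call the result packet $(i,k,s)$, and let $y_i^{k,s}$ be $p_i^{k,s}$ plus the decoded packet.
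3. In round $k$, send the new packets and forward those received in round $k-1$. Packet $(j,l,s)$ follows a fixed shortest-path tree rooted at $j$ and stops at distance $d-s+1$. The vector $\tilde x_{j,0}$ travels with packet $(j,0,1)$.
4. Reconstruct every $y_j^{l,s}$ whose packet and prediction are now available.

The schedule is fixed in advance, so no headers are needed. Each agent uses the models and the graph only within distance $O(d)$.

*Theorem 1:* For every sweep scheme, Algorithm 1 can be executed with one round per iteration, and $\|z_i^k-y_i^{k,d}\|\le\delta$ for all $i$ and $k$. The load of $k_{\max}$ iterations is at most

$$C\big(k_{\max}+\sqrt{\ln(1/\delta)}\big)\sqrt{\ln(1/\delta)}\;E(\delta), \tag{7}$$

where $C$ depends only on $\Delta$, $n$, and $K$.

*Proof:* We first check that the data arrive in time. The claim is that, for $1\le e\le d-s+1$, every agent within distance $e$ of $j$ can compute $y_j^{k,s}$ after round $k+e-1$.

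This is trivial for $s=0$. For $s\ge1$, packet $(j,k,s)$ and $\tilde x_{j,0}$ have arrived by that round. The prediction requires $y_{j'}^{l,s-1}$ for $l\le k-1$ and $j'\in\bar{\mathcal N}_j$. These agents $j'$ are within distance $e+1\le d-(s-1)+1$. By induction on $s$, their approximations are available after round $l+e\le k+e-1$. This proves the claim. Its case $e=1$ shows that Steps 1 and 2 of iteration $k$ can be executed after round $k-1$.

Next, we show by induction on $k$ that

$$\|z_i^k-y_i^{k,s}\|\le\delta_s,\qquad s=0,\dots,d. \tag{8}$$

For $s=0$, we have $\|z_i^k\|\le K+\delta_d\le\delta_0$. For $s\ge1$, the arguments defining $z_i^k$ and $p_i^{k,s}$ differ by at most $\delta_d+\delta_{s-1}\le2\delta_{s-1}$. Hence, (5) gives

$$\|z_i^k-p_i^{k,s}\|_W\le2K\delta_{s-1}+2\delta_d\le4K\delta_{s-1}.$$

Lemma 2 therefore applies, and its error is at most $8K\delta_{s-1}/M_s\le b^{-s}\delta_{s-1}=\delta_s$.

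It remains to count the bits. At most $b^{e-1}$ paths of length $e$ end with a given directed link. In one round, this link therefore carries at most $\sum_{e=1}^{d-s+1}b^{e-1}\le2b^{d-s}$ packets of layer $s$. Each has at most $8nM_s\le72nKb^s$ bits. Summing over $s$ gives $O(d\,b^d)$ bits per round. The rounded initial states have $O(d^2)$ bits each and add $O(d^2b^d)$ bits in total. Finally, (6) yields $d=O(\sqrt{\ln(1/\delta)})$ and

$$b^d\le b\exp\sqrt{2\ln b\,\ln(2K/\delta)}\le CE(\delta).\qquad∎$$

*Remark 1:* Finitely many private parameters in $f_{ii},B_i,f_{ij},l_{ii},l_{ij},V_i$ can be appended to $x_i$ as constant states, provided that the assumptions hold for the enlarged system. Only the parametrized form of these functions then has to be shared.

### C. The Fixed-Point Scheme on Short Horizons

The algorithm of [1] starts from the constant trajectory $z_i^0=(x_{i,0},\partial V_i(x_{i,0}))$. In iteration $k$, agent $i$ puts $\lambda^{(0)}=\lambda_i^{k-1}$ and integrates, for $\nu=1,\dots,r$,

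$$\begin{aligned}\dot x^{(\nu)}&=f_i\big(x^{(\nu)},h_i(x^{(\nu)},\lambda^{(\nu-1)}),x^{k-1}_{\mathcal N_i}\big),\\-\dot\lambda^{(\nu)}&=a_i\big(z^{(\nu)},h_i(z^{(\nu)}),x^{k-1}_{\mathcal N_i}\big)+\sum_{j\in\mathcal N_i}g_{ji}(x_i^{k-1},z_j^{k-1}).\end{aligned} \tag{9}$$

The boundary conditions are $x^{(\nu)}(0)=x_{i,0}$ and $\lambda^{(\nu)}(T)=\partial V_i(x^{(\nu)}(T))$. The new iterate is $z_i^k=z^{(r)}$.

*Theorem 2:* Under Assumption 1, there is $\hat T=\hat T(\Delta,n,L)>0$ such that the following holds for $T\le\hat T$ and every $r\ge1$. Iteration (9), with clipped arguments and coded by Algorithm 1, yields controls with $\max_i\|u_i-u_i^*\|\le\epsilon$ in $O(\ell)$ rounds and with load $O(\ell^{3/2}E(\epsilon))$.

*Proof:* By Lemma 1, $\Lambda$ can be fixed for all $T\le T_0$. Set $\hat T:=\min\{T_0,1/(6\Lambda^2)\}$.

Compare two executions of (9) whose initial states differ by $e_0$ and whose previous iterates differ by $e$. Let $D$ be the largest difference of the inner iterates $z^{(1)},\dots,z^{(r)}$. The states differ by at most $e_0+\Lambda T\max\{D,e\}$. The adjoint states differ by at most $\Lambda$ times this number plus $\Lambda T\max\{D,e\}$. Thus, $D\le\Lambda e_0+(D+e)/3$, that is,

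$$D\le\tfrac32\Lambda e_0+\tfrac12e. \tag{10}$$

The time derivatives differ by at most $\Lambda\max\{D,e\}$. Together with the boundedness of the right-hand sides, this proves (5) with $K=2\Lambda$.

The trajectory $z^*$ is a fixed point of (9). By (10) and Theorem 1, the coded iterates satisfy

$$\|z^k-z^*\|\le\tfrac12\big(\|z^{k-1}-z^*\|+\delta\big)+\delta.$$

Hence, $\|z^k-z^*\|\le C2^{-k}+3\delta$. Take $\delta=\epsilon/(6\Lambda)$ and output $u_i=h_i(z_i^k)$ after $O(\ell)$ iterations. The load follows from (7) and $E(\delta)\le CE(\epsilon)$. ∎

### D. Extension to Arbitrary Horizons

Damping is proposed in [1] as a means of enlarging the horizon. The following variant damps the unprojected control and converges on every horizon on which Assumption 2 holds.

Start from $z^0=0$ and $v^0=0$. Stage $\nu=0,1,\dots$ consists of the iterations $k=\nu q+1,\dots,(\nu+1)q$. During this stage, the control $u_i^\nu:=\Pi_i(v_i^\nu)$ is frozen, and

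$$\begin{aligned}x_i^k(t)&=x_{i,0}+\int_0^tf_i\,\mathrm d\tau,\\\lambda_i^k(t)&=\partial V_i(x_i^{k-1}(T))+\int_t^T\Big(a_i+\sum_{j\in\mathcal N_i}g_{ji}\Big)\mathrm d\tau.\end{aligned} \tag{11}$$

The integrands are evaluated at $z^{k-1}$ and $u_i^\nu$. The stage ends with

$$v_i^{\nu+1}=(1-\theta)v_i^\nu+\theta\,\hat h_i\big(z_i^{(\nu+1)q}\big). \tag{12}$$

*Theorem 3:* Let Assumptions 1 and 2 hold, with any $T>0$. There are $\theta\in(0,1)$, independent of $N$ and $\epsilon$, and $q=O(\ell)$ with the following property. The scheme (11), (12), coded by Algorithm 1, attains $\|u-u^*\|_{\rm rms}\le\epsilon$ in $O(\ell^2)$ rounds and with load $O(\ell^{5/2}E(\epsilon))$.

*Proof:* By (12), $v_i^\nu$ is a combination of earlier values of $\hat h_i$ with nonnegative weights of sum at most one. It is therefore $\Lambda$-Lipschitz in the history. Consequently, (11) is a sweep scheme with $K=\Lambda^2(1+T)$, for all $q$ and $\theta$.

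Within a stage, measure a difference $e=(e_x,e_\lambda)$ by

$$\|e\|_*:=\max\big\{A\|\mathrm e^{-4\Lambda t}e_x\|,\ \|\mathrm e^{-4\Lambda(T-t)}e_\lambda\|\big\},\qquad A:=4\Lambda(1+T)\mathrm e^{4\Lambda T}.$$

One application of (11) produces a difference $e^+$ with

$$A|e_x^+(t)|\le\tfrac14\mathrm e^{4\Lambda t}\|e\|_*,\qquad|e_\lambda^+(t)|\le\big(\tfrac14+\tfrac14\mathrm e^{4\Lambda(T-t)}\big)\|e\|_*.$$

Thus, (11) contracts with factor $1/2$, and its fixed point is $z[u^\nu]$. Choose $q:=\lceil\log_2(1/\delta)\rceil$. By Theorem 1, both the computed and the decoded trajectories at the end of the stage are within $C\delta$ of $z[u^\nu]$. Omitting the stage index, the coded version of (12) becomes

$$v^+=(1-\theta)v+\theta(P(u)+\eta),\qquad u=\Pi(v),\qquad\|\eta\|_R\le C\delta. \tag{13}$$

By (4), $P$ has a Lipschitz constant $G\ge1$ in $\|\cdot\|_R$ that is independent of $N$. Put

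$$v^*:=P(u^*),\quad e:=v-v^*,\quad\bar u:=u-u^*,\quad\zeta:=e-(P(u)-P(u^*))-\eta.$$

Then $v^+=v-\theta\zeta$. The projection satisfies $\langle\bar u,e\rangle\ge\|\bar u\|_R^2$, and hence $\|\bar u\|_R\le\|e\|_R$. Strong convexity gives $\langle\bar u,P(u)-P(u^*)\rangle\le(1-\gamma)\|\bar u\|_R^2$. It follows that

$$\langle\bar u,\zeta\rangle\ge\frac\gamma2\|\bar u\|_R^2-\frac{\|\eta\|_R^2}{2\gamma},\qquad\|\zeta\|_R^2\le2(1+G)^2\|e\|_R^2+2\|\eta\|_R^2. \tag{14}$$

The function $\psi(v):=\frac12\|v\|_R^2-\frac12\|v-\Pi(v)\|_R^2$ is convex and has the $1$-Lipschitz gradient $\Pi$. Therefore, $D(v):=\psi(v)-\psi(v^*)-\langle u^*,e\rangle$ satisfies $0\le D(v)\le\frac12\|e\|_R^2$ and

$$D(v^+)\le D(v)-\theta\langle\bar u,\zeta\rangle+\tfrac12\theta^2\|\zeta\|_R^2. \tag{15}$$

Convexity of the squared norm and (13) give

$$\|e^+\|_R^2\le(1-\theta)\|e\|_R^2+2\theta G^2\|\bar u\|_R^2+2\theta\|\eta\|_R^2. \tag{16}$$

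Set $\mu:=\gamma/(4G^2)$, $\theta:=\mu/(2(1+G)^2)$, and $U:=D+\mu\|e\|_R^2$. Then $\mu\|e\|_R^2\le U\le\|e\|_R^2$. Add $\mu$ times (16) to (15) and insert (14). The terms in $\|\bar u\|_R^2$ cancel, which leaves

$$U^+\le U-\tfrac12\theta\mu\|e\|_R^2+C\delta^2\le(1-\tfrac12\theta\mu)U+C\delta^2.$$

Initially, $U\le C$. After $\nu=O(\ln(1/\delta))$ stages, we thus have $\|u^\nu-u^*\|_R\le C\delta$. By (4), the last iterate of that stage satisfies $\|z^k-z^*\|_{\rm rms}\le C\delta$. Output $h_i(z_i^k)$, let $\delta$ be a sufficiently small constant multiple of $\epsilon$, and apply (7). ∎

### E. Computational Effort

Each projection can create new switching points, which an exact iteration passes on to the next one. The code limits this growth, because layer $s$ is assembled only from layer $s-1$ and a piecewise linear correction. The nesting depth is thus $O(\sqrt\ell)$, regardless of the number of iterations.

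Work is counted in real arithmetic with comparisons and rounding. Finding the real roots of a univariate polynomial is assigned a cost polynomial in its degree.

*Theorem 4:* Let Assumptions 1 and 2 hold, and let $f_{ii},B_i,f_{ij},l_{ii},l_{ij},V_i$ be polynomials of degree at most $n$. Then the protocol of Theorem 3 can be executed with

$$\exp\big(O(\sqrt\ell\,\ln\ell)\big)=\epsilon^{-o(1)}$$

operations per agent. It returns piecewise polynomial controls.

*Proof:* Choose a positive integer $D=O(\ell)$ with $T\Lambda2^{-D}\le\delta_d$. We define $\tilde\Phi_i^k$ on piecewise polynomials of degree at most $D+1$ with at most $S$ pieces each.

The map (11) reads $O(\ell)$ trajectories: the previous iterates in $\bar{\mathcal N}_i$ and the agent's own iterates at the ends of earlier stages. Their common partition has $O(\ell S)$ intervals. Subdivide it where a component crosses $\pm\bar\rho$, and then where a component of $v_i^\nu$ crosses its input bounds. Each subdivision multiplies the number of intervals by $O(D)$. On every resulting interval $I$, each component $\pi$ of the integrands is a polynomial of degree at most $D'=O(D)$, bounded by $\Lambda$.

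Markov's inequality states that $\max_I|\pi'|\le(2D'^2/|I|)\max_I|\pi|$ for polynomials of this degree. Split $I$ into $4D'^2$ equal parts. On each part, replace $\pi$ by its Taylor polynomial of degree $D$ at the left endpoint. Applying Markov's inequality $D+1$ times bounds the error by $\Lambda2^{-D}$. Exact integration now gives an output of degree at most $D+1$, with at most $C\ell^5S$ pieces and error at most $\delta_d$ in $\|\cdot\|_W$. This is an admissible routine for Algorithm 1.

Let $S_s$ be the largest number of pieces of any $y_i^{k,s}$, over all $i$ and $k$. Then

$$S_0=1,\qquad S_s\le C\ell^5S_{s-1}+M_s.$$

After enlarging $C$, this gives $S_d\le(C\ell^5)^d$. One evaluation, encoding, or decoding costs a polynomial in $S_d$ and $\ell$. Each agent performs $O(\ell^2d\,b^d)$ of them, including the reconstructions for other agents. The claim follows from $d=O(\sqrt\ell)$. ∎

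## IV. A Matching Lower Bound

A sampled controller may need only the value $u_i^*(0)$, which takes $O(\ell)$ bits to write down. This section shows that computing it already requires the load of Section III, to leading order in the exponent. Auxiliary symbols are local to this section.

*Theorem 5:* Fix $\Delta\ge3$, $T>0$, $\eta\in(0,1)$, and $0<c\le1/(20\Delta(1+T)^2)$. For all sufficiently small $\epsilon$, there is an OCP (2) with the following properties.

1. The dynamics are linear and time-invariant, and the costs are quadratic, with indefinite state weights. All coupling coefficients are at most $c$ in modulus.
2. Assumptions 1 and 2 hold with $n=3$, $L(\varrho)=(1+T)(1+\varrho)^2$, $\rho=2(1+T)$, and $\gamma=1/2$.
3. Every protocol that, for every initial state, computes the values $u_i^*(0)$ with root-mean-square error at most $\epsilon$ with probability at least $2/3$ has load at least $E(\epsilon)^{1-\eta}$.

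*Proof:* We use the following result of [17], [18]. Suppose that two parties hold $a,a'\in\{0,1\}^M$ and must decide whether $a_e=a'_e=1$ for some $e$. Any protocol with error probability at most $1/3$ then exchanges $\Omega(M)$ bits, even with shared randomness. We construct a network whose optimal trajectories carry many private bits on disjoint pulses.

*Step 1: An OCP that evaluates a circuit.* Consider an acyclic orientation of a graph of degree at most $\Delta$, with weights $|c_{ij}|\le c$. Every agent has a scalar state $s_i$ and receives the signal $\iota_i:=\sum_{j\to i}c_{ij}s_j$. There are three types of agents.

- An *integrator* has $\dot s_i=\iota_i$. Its input lies in $[-1,1]$, has no effect on the state, and has running cost $\frac12u_i^2$.
- A *rectifier* has inputs $u_{i,1}\in[0,1]$ and $u_{i,2}\in[-1,0]$, and
$$\dot y_i=\iota_i,\qquad\dot w_i=u_{i,1}+u_{i,2},\qquad\dot s_i=u_{i,1},$$
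$$l_i=\tfrac12(u_{i,1}^2+u_{i,2}^2+y_i^2)+w_i\iota_i,\qquad V_i=-w_iy_i.$$
- The single *readout* $o$ has $u_o\in[-1,1]$ and
$$\dot s_o=\iota_o,\qquad\dot w_o=u_o,\qquad l_o=\tfrac12u_o^2,\qquad V_o=\tfrac T2s_o^2-w_os_o.$$

These data have the form (2) and satisfy Assumption 1 with the stated constants. Since $\Delta cT\rho\le1/10$, induction along the orientation bounds all states by $\rho$. It also shows that every state driven by $\iota_i$ changes by at most $1/10$.

If $w_i(0)=0$, integration by parts turns the costs of a rectifier and of the readout into

$$\int_0^T\Big(\tfrac12(u_{i,1}+u_{i,2}-y_i)^2-u_{i,1}u_{i,2}\Big)\mathrm dt\quad\text{and}\quad\tfrac12\int_0^T(u_o-s_o(T))^2\,\mathrm dt. \tag{17}$$

The quadratic part $J_0$ of $J$ is its value for zero initial states. In that case, the unnormalized $L_2$ norms satisfy $\|\iota\|_2\le\Delta c\|s\|_2$ and $\|s\|_2\le T\|u\|_2+T\|\iota\|_2$. Hence, $\|s\|_2\le2T\|u\|_2$. Both $\|y\|_2$ and $\sqrt T|s_o(T)|$ are then at most $T\|\iota\|_2\le\|u\|_2/10$. Expanding (17) gives

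$$J_0(u)\ge\tfrac12\|u\|_2^2-\sqrt2\,\|u\|_2\|y\|_2-\sqrt T|s_o(T)|\,\|u\|_2\ge\tfrac14\|u\|_2^2.$$

This proves property 2.

From now on, let $w_i(0)=0$, $s_o(0)=0$, and $|y_i(0)|\le1/2$. The costs (17) are nonnegative for admissible controls. They vanish for

$$u_{i,1}=(y_i)_+,\qquad u_{i,2}=y_i-(y_i)_+,\qquad u_o\equiv s_o(T). \tag{18}$$

These equations define admissible controls recursively along the orientation. With zero inputs at the integrators, they give $J=0$. Therefore, (18) is the optimal control.

*Step 2: A pulse that reproduces itself.* Fix a large even number $p$ and set

$$\kappa:=\lceil\log_2(3p+3)\rceil,\quad m:=p-2\kappa-2\ge1,\quad Q:=b^m,\quad\omega:=\frac1{8Q}.$$

Appendix B constructs a function $\phi\in C^p(\mathbb R)$ that vanishes outside $[0,1]$, is symmetric about $1/2$, and is nondecreasing on $[0,1/2]$. It satisfies $\phi(1/2)\le3/8$ and

$$\phi(t)=t-\tfrac18\ \text{ on }[\tfrac14,\tfrac38],\qquad\phi^{(p)}(t)=\sum_{\nu=1}^{2^\kappa}\beta_\nu(t-t_\nu)_+,\quad t_\nu\in[0,1]. \tag{19}$$

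Let $\beta:=\max\{1,\max_\nu|\beta_\nu|\}$. For $q=1,\dots,Q$, define

$$\tau_q:=\tfrac14+(q-1)\omega,\qquad\tau_q':=1-\tau_q-\omega,\qquad\chi_q(y):=\phi^{(p)}\Big(\frac{y+1/8-\tau_q}{\omega}\Big).$$

The function $\chi_q$ vanishes outside $(1/8,1/4)$. The pulse $\phi$ takes values in this interval only on $[1/4,3/8]$ and on the mirror image of that interval. Since $p$ is even, $\phi^{(p)}$ is also symmetric about $1/2$. Hence, for all $t$,

$$\chi_q(\phi(t))=\phi^{(p)}\Big(\frac{t-\tau_q}\omega\Big)+\phi^{(p)}\Big(\frac{t-\tau_q'}\omega\Big). \tag{20}$$

Thus, applying $\chi_q$ and integrating $p$ times replaces a pulse by two narrower copies. The $2Q$ open intervals occupied by these copies are disjoint.

*Step 3: The network.* Define widths and amplitudes by

$$\sigma_k:=T\omega^k,\qquad\alpha_0:=cT,\qquad\alpha_{k+1}:=\frac{c^{p-1}\omega}{\beta}\,\sigma_{k+1}^p\,\alpha_k. \tag{21}$$

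Since $cT\le1$ and $cT^2\le1$, all $\alpha_k$ are at most one.

A *gate* of level $k$ and index $q$ consists of $2^\kappa$ rectifiers whose states have the form $y_\nu=Y-\vartheta_\nu$. Here, $Y$ is a common *drive*, and

$$\vartheta_\nu:=\alpha_k(\tau_q-\tfrac18+\omega t_\nu)\in[0,\tfrac14].$$

These thresholds are imposed through the initial states. By (18) and (19), the optimal inputs of the gate satisfy

$$\sum_\nu\beta_\nu u_{\nu,1}=\alpha_k\omega\,\chi_q(Y/\alpha_k). \tag{22}$$

A *block* of level $0$ is a gate of level $0$ that stores one bit $a$. Each of its rectifiers is fed, with weight $c$, by its own integrator with constant state $a$. The initial values $y_\nu(0)=-\alpha_0/8-\vartheta_\nu$ give the drive $Y(t)=\alpha_0(at/T-1/8)$.

A block of level $k+1$ contains $Q$ blocks of level $k$, whose top gates receive the indices $1,\dots,Q$. They are connected to a new top gate of level $k+1$ as follows.

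1. The rectifiers of each old top gate are the leaves of a complete binary in-tree of depth $\kappa$. The edge leaving rectifier $\nu$ has weight $c\beta_\nu/\beta$.
2. The $Q$ roots are the leaves of a complete $b$-ary in-tree of depth $m$.
3. One further edge leads from its root to the root of a complete binary out-tree of depth $\kappa$. The leaves of this tree are the rectifiers of the new gate.

All other new agents are integrators, and all other weights equal $c$. Every $s_i$ starts at zero, except for those storing the bits, and the new rectifiers start at $y_\nu(0)=-\vartheta_\nu$. All degrees are at most $\max\{3,b+1\}=\Delta$.

There is exactly one directed path from each rectifier of an old top gate to each new rectifier. It has $2\kappa+m+1=p-1$ edges. Each edge contributes one integration, and $\dot s_i=u_{i,1}$ contributes another. Let $\mathcal I$ denote integration from zero, and let $Y_1,\dots,Y_Q$ be the old drives. By (22), the new drive is

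$$Y=\frac{c^{p-1}\alpha_k\omega}{\beta}\;\mathcal I^p\sum_{q=1}^Q\chi_q(Y_q/\alpha_k). \tag{23}$$

We claim that a block of level $k\ge1$ with bits $a_1,\dots,a_{Q^k}$ has the top drive

$$Y(t)=\alpha_k\sum_{e=1}^{Q^k}a_e\sum_{\tau\in\mathcal S_{k,e}}\phi\Big(\frac{t-\tau}{\sigma_k}\Big). \tag{24}$$

The sets $\mathcal S_{k,e}$ are nonempty and independent of the bits. All intervals $(\tau,\tau+\sigma_k)$ occurring in (24) are pairwise disjoint subsets of $(0,T)$.

For a gate of level $0$, we have $\chi_q(Y/\alpha_0)=a\,\phi^{(p)}((t-T\tau_q)/\sigma_1)$. Thus, (23) gives (24) for $k=1$. For the induction step, $\chi_q$ acts on each pulse separately, because the pulses are disjoint and $\chi_q(0)=0$. By (20), a pulse of block $q$ starting at $\tau$ becomes two copies of $\phi^{(p)}$ of width $\sigma_{k+1}$. They start at $\tau+\sigma_k\tau_q$ and $\tau+\sigma_k\tau_q'$, and all the new intervals are disjoint. The operator $\mathcal I^p$ turns each copy into $\sigma_{k+1}^p$ times the corresponding copy of $\phi$. With (21), this proves the claim.

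*Step 4: Reduction.* Take two blocks of level $d\ge1$, storing $a,a'\in\{0,1\}^M$ with $M=Q^d$. In each, replace the final out-tree and top gate by a path of $\kappa$ edges of weight $c$. Let both paths end in one common rectifier, with initial value $y(0)=-\alpha_d\phi(1/2)$. This rectifier feeds the readout with weight $c$ and has degree three. The network has $N\le C_pQ^d$ agents, where $C_p$ is independent of $d$.

Let $Y$ and $Y'$ be the two drives (24). By (18),

$$u_o^*(0)=c\int_0^T(T-t)\big(Y+Y'-\alpha_d\phi(\tfrac12)\big)_+\,\mathrm dt.$$

If $a$ and $a'$ have no common one, this value is zero. Otherwise, two pulses coincide. On the middle quarter of their interval, $Y+Y'\ge\alpha_d/2$ and $T-t\ge3\sigma_d/8$. Therefore,

$$u_o^*(0)\ge c\cdot\frac{3\sigma_d}8\cdot\frac{\sigma_d}4\cdot\frac{\alpha_d}8\ge\Gamma:=\frac{c\,\alpha_d\sigma_d^2}{100}.$$

A root-mean-square error $\epsilon$ allows an error of at most $\sqrt N\epsilon$ at the readout. If $2\sqrt N\epsilon<\Gamma$, the readout thus decides set disjointness.

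The last edge of the first path is a bridge. It separates the agents storing $a$ from those storing $a'$ and from the readout. Two parties can simulate the two sides by exchanging only the traffic on this link. The load is consequently $\Omega(Q^d)$.

By (21),

$$\ln\frac{2\sqrt N}{\Gamma}=\frac{p\,d^2}2\ln(8Q)+O(d),$$

with constants depending on $p,c,T,\Delta$. The condition $2\sqrt N\epsilon<\Gamma$ therefore holds for an integer $d=\sqrt{2\ell/(p\ln(8Q))}-O(1)$. For this choice,

$$\ln Q^d=\sqrt{2\ell\ln b}\;\sqrt{\frac{m^2\ln b}{p\,(m\ln b+\ln8)}}-O(1).$$

Since $m=p-O(\ln p)$, the second square root tends to one as $p\to\infty$. Fix $p$ such that it exceeds $1-\eta/2$. Property 3 then holds for all sufficiently small $\epsilon$. ∎

To combine the bounds, let $\mathcal B(\epsilon)$ be the supremum of the minimal load for accuracy $\epsilon$. The supremum runs over all OCPs, of any size $N$, that satisfy Assumptions 1 and 2 with given constants.

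*Theorem 6:* Let $\Delta\ge3$ and $T>0$. Suppose that $n\ge3$, $L(\varrho)\ge(1+T)(1+\varrho)^2$, $\rho\ge2(1+T)$, and $\gamma\le1/2$. Then

$$\lim_{\epsilon\to0}\frac{\ln\mathcal B(\epsilon)}{\sqrt{\ln(1/\epsilon)}}=\sqrt{2\ln(\Delta-1)}.$$

*Proof:* Theorem 3 bounds the upper limit. The class contains the problems of Theorem 5 for every $\eta$, and a protocol of accuracy $\epsilon$ approximates the values $u_i^*(0)$ as required there. This bounds the lower limit. ∎

*Remark 2:* The limit depends only on the degree. The horizon, the coupling strength, and the convexity modulus affect only lower-order terms. For $T\le\hat T$, Theorem 2 shows that the coded algorithm of [1] attains this limit, so it is optimal to leading order among all protocols.

*Remark 3:* The input constraints are essential for Theorem 5. Without them, the Picard iterates of the canonical equations of a linear-quadratic problem are polynomials in $t$, of degree at most the iteration index. On a short horizon, $O(\ell)$ iterations suffice, and transmitting rounded coefficients has polylogarithmic load.

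## V. Evaluation

The coupled Duffing oscillators of [1] have polynomial data. On a sufficiently short horizon, Lemma 1 and Theorems 2 and 4 apply to them on every graph of bounded degree. A network of $N$ oscillators can thus be solved to root-mean-square accuracy $\epsilon$ with $N\epsilon^{-o(1)}$ operations in total, however often the inputs saturate.

For $\Delta=3$, the scale (1) compares with that of a second-order grid as follows.

| $\epsilon$ | $2^{-18}$ | $2^{-32}$ | $2^{-50}$ |
|---|---|---|---|
| $\epsilon^{-1/2}$ | $2^{9}$ | $2^{16}$ | $2^{25}$ |
| $E(\epsilon)$ | $2^{6}$ | $2^{8}$ | $2^{10}$ |

The table lists growth functions and is not a simulation result. It omits logarithmic factors and constants, which have not been optimized and grow with $T$. No advantage at moderate accuracy is claimed.

The ring used in [1] is easier than the worst case. Replace (6) by $M_s=\lceil16K\rceil$, $\delta_s=2K\,2^{-s}$, and $d=\lceil\log_2(2K/\delta)\rceil$. The timing argument and (8) remain valid. In each round, a link carries at most $d$ packets of constant size for each agent within distance $d$. The load is therefore polylogarithmic on rings, and on any family of graphs whose balls grow at most polynomially with the radius.

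## VI. Conclusion

For state-coupled, input-constrained OCPs with known models, bounded states, and strongly convex cost, the worst-case load is $E(\epsilon)^{1+o(1)}$. Sensitivity-based iterations attain it with a layered code that needs no additional rounds. For polynomial data, the same code also gives subpolynomial work per agent.

The lower bound concerns the busiest link, and its instances use indefinite state weights. Whether the same constant governs the average link, or problems with positive semidefinite state weights, remains open. Input couplings, state constraints, and nonconvex problems on long horizons are not covered.

## Appendix A: Proof of Lemma 1

On $|x|\le\rho$, equation (3) is linear in $\lambda$. Its coefficient row sums, inhomogeneity, and terminal value are bounded independently of $N$. Gronwall's inequality in the maximum norm gives the first bound in (4).

For two controls, put $e_i(t):=\max_{\tau\le t}|x_i(\tau)-x_i'(\tau)|$. The Lipschitz bounds and the Cauchy–Schwarz inequality yield

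$$e_i(t)^2\le C\int_0^t\Big(|u_i-u_i'|^2+\sum_{j\in\bar{\mathcal N}_i}e_j^2\Big)\mathrm d\tau.$$

In the sum over $i$, each $j$ occurs at most $\Delta+1$ times. Gronwall's inequality gives $\|x-x'\|_{\rm rms}\le C\|u-u'\|_R$. The same argument, applied to (3) in reverse time, gives

$$\|\lambda-\lambda'\|_{\rm rms}\le C\big(\|x-x'\|_{\rm rms}+\|u-u'\|_R\big).$$

This proves (4).

Under Assumption 1 alone, $|f_i|$ is bounded by a constant $C_1$ on $|x|\le2$. Hence, $\|x\|\le2$ for $T\le\min\{1,1/C_1\}$. On this range, all constants above can be chosen independently of $T$. It follows that

$$\|P(u)-P(u')\|_R\le C\sqrt T\,\|z[u]-z[u']\|_{\rm rms}\le C'\sqrt T\,\|u-u'\|_R.$$

For sufficiently small $T$, the last factor is at most $1/2$. The gradient $u-P(u)$ is then strongly monotone with modulus $1/2$. ∎

## Appendix B: Construction of the Pulse

Start with the hat function

$$\phi_0(t):=(t-\tfrac18)_+-2(t-\tfrac12)_++(t-\tfrac78)_+.$$

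Let $\phi_{j+1}(t)$ be the average of $\phi_j$ over $[t-\frac1{8p},t+\frac1{8p}]$, and put $\phi:=\phi_p$. Then

$$\phi_{j+1}'(t)=4p\Big(\phi_j\big(t+\tfrac1{8p}\big)-\phi_j\big(t-\tfrac1{8p}\big)\Big). \tag{25}$$

Averaging preserves the symmetry about $1/2$ and the upper bound $3/8$. By (25) and symmetry, it also preserves monotonicity on $(-\infty,1/2]$.

The combined averaging kernel is even and supported in $[-1/8,1/8]$. Thus, $\phi$ vanishes outside $[0,1]$. Since $\phi_0(t)=t-1/8$ on $[1/8,1/2]$, we also have $\phi(t)=t-1/8$ on $[1/4,3/8]$.

Finally, repeated use of (25) expresses $\phi^{(p)}$ as a linear combination of $p+1$ translates of $\phi_0$, with shifts in $[-1/8,1/8]$. It is therefore a combination of at most $3p+3$ functions $(t-t_\nu)_+$ with $t_\nu\in[0,1]$. Padding with zero coefficients gives (19).
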